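# BOUNDED MONOTONE INTEGER PROGRAMS IN POLYNOMIAL SPACE AND PSEUDO-POLYNOMIAL TIME, WITH A MATCHING LOWER BOUND UNDER SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer program is monotone if each inequality has one variable, or two variables with coefficients of opposite sign. Suppose that such a program has an encoding of $N$ bits and that each variable ranges over at most $U$ values. For every fixed $0<\varepsilon\le1$, a deterministic algorithm is given that optimizes a linear objective in time $U^{1+\varepsilon}N^{O(1/\varepsilon)}$ and space $N^{O(1/\varepsilon)}$. The known minimum cut method needs space at least proportional to $U$, which may be exponential in $N$. The algorithm extends to integer-valued submodular objectives and to bounded mixed integer programs. The problem is then shown to be NP-hard even if all inequalities other than the bounds have the form $ax-by\le c$, for any one fixed pair of positive integers $a\ne b$. Under the strong exponential time hypothesis (SETH), none of these cases can be solved in time $U^{1-\varepsilon}N^{O(1)}$. A classification of bounded integer optimization by the permitted coefficient vectors follows.

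**Key words.** integer programming, two variables per inequality, submodular functions, polynomial space

**AMS subject classifications.** 68Q17, 68Q25, 90C10, 90C27

## 1. Introduction.

This paper studies the time and memory needed to solve

$$\min\Big\{\sum_{i=1}^n w_ix_i \;:\; a_kx_{i_k}-b_kx_{j_k}\le c_k\ \ (1\le k\le m),\quad 0\le x_i\le u_i,\quad x\in\mathbb Z^n\Big\},\tag{1}$$

where the data are integers and $a_k,b_k\ge0$. Such inequalities are called *monotone*. We write $N$ for the binary length of the input and $U=1+\max_iu_i$ for the *range*.

Lagarias [16] proved that even feasibility is NP-complete. Hochbaum and Naor [12] showed that (1) can nevertheless be solved in pseudo-polynomial time. They decide feasibility by propagating bounds, and they optimize by a minimum cut in a graph with a vertex for every value of every variable. Their time bound for optimization is roughly quadratic in $U$, and it becomes almost linear with current flow algorithms [6]. Bar-Yehuda and Rawitz [5] decide feasibility in $O(mU)$ time, also for non-monotone inequalities in two variables. Hochbaum [11] extended the graph construction to submodular objectives.

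The two algorithms of [12] differ sharply in their use of memory. Propagation stores one vector, whereas the cut computation stores a flow on a graph that may be exponentially large in $N$. Hochbaum and Naor point out that this graph has a description of polynomial size, but their optimization algorithm does not run in that space. Neither do the memory-saving flow methods developed for similar graphs in computer vision [3]. Divide and conquer, as used for Monge arrays [2], avoids flows, but its running time has a factor exponential in $n$. We know of no earlier algorithm for (1) that has both pseudo-polynomial time and polynomial space. For subset sum and knapsack, Lokshtanov and Nederlof [18] obtained this combination by algebraic methods; see also [7].

Our first result is an algorithm for (1) that runs in time $U^{1+\varepsilon}N^{O(1/\varepsilon)}$ and space $N^{O(1/\varepsilon)}$, for every fixed $0<\varepsilon\le1$. It also applies to an integer-valued submodular objective given by an oracle, if $N$ includes the bit length of the values. The algorithm rests on two facts.

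- If the range of each variable is cut into $B$ intervals, the optimum within a cell of the resulting grid is a submodular function of the cell. It can be evaluated recursively and then forgotten.
- A submodular function on such a grid can be minimized with a number of evaluations that is nearly linear in $B$ and polynomial in $N$.

When $B$ is a large power of $N$, the polynomial overheads of all levels of the recursion multiply to only about $U^\varepsilon$.

The first fact is a form of Topkis's theorem on partial minimization [21]. Krokhin and Larose [15] used it for a different purpose, to minimize over lattices built from congruences. For the second, the general bound of Lee, Sidford, and Wong [17] is quadratic in $B$, so we prove the bound we need. The proof learns precedence constraints, as in Iwata, Fleischer, and Fujishige [14]. It is closest to the work of Graur, Jiang, and Sidford [10], who combine such constraints with regularized first-order methods and truncated subgradients to find sparse minimizers.

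Our second result concerns the exponent of $U$. One might expect the dependence on $U$ to disappear for simple coefficients. Indeed, de Vlas [23] proved that feasibility is polynomial when all coefficients are powers of a fixed integer, and optimization is polynomial over mixing sets with divisible capacities [8]. We show that (1) is NP-hard already for inequalities of the single form $2x-y\le c$, and likewise for $ax-by\le c$ with any fixed positive $a\ne b$. Under SETH [13], none of these cases can be solved in time $U^{1-\varepsilon}N^{O(1)}$, however much memory is allowed. An analogous bound for subset sum is due to Abboud, Bringmann, Hermelin, and Shabtay [1].

Together the results classify bounded integer optimization for every prescribed set of coefficient vectors. Under SETH, the infimum of the attainable exponents of $U$ is $0$, $1$, or infinite. It is $0$ for difference constraints, $1$ for all other monotone families, and infinite otherwise. Restricting to polynomial space does not change it.

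The algorithm is presented in §§2 and 3, and the lower bound in §4. In §5 the algorithm is applied to programs that also have continuous variables.

## 2. Optimization in polynomial space.

In this section we describe the recursion and analyze it, given a procedure that is constructed in §3. We write $[U]=\{0,\dots,U-1\}$ and assume $U\ge2$. The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum, and $\log$ has base two.

**2.1. Monotone systems.** It is convenient to allow nonlinear constraints. A *monotone system* on $[U]^n$ has a nondecreasing function $g_{ij}:[U]\to\{0,\dots,U\}$ for each ordered pair $(i,j)$, including $i=j$. Its solution set is

$$\mathcal L=\{x\in[U]^n:\ x_j\ge g_{ij}(x_i)\text{ for all }i,j\}.$$

An inequality $ax_i-bx_j\le c$ with $b>0$ gives the function $\lceil(at-c)/b\rceil$, clipped to lie between $0$ and $U$. A bound $x_i\le u$ gives $g_{ii}(t)=U$ for $t>u$, and $g_{ii}(t)=0$ otherwise. Several constraints on one pair are combined by taking the maximum.

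Since the $g_{ij}$ are nondecreasing, $\mathcal L$ is closed under $\wedge$ and $\vee$. A function $f$ on $\mathcal L$ is *submodular* if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$. Linear functions satisfy this with equality. The following description of sublattices is classical; see [22].

LEMMA 2.1. *Let $x$ and $y^{ij}$, $1\le i,j\le n$, be vectors in $\mathbb R^n$ with $y^{ij}_i\ge x_i$ and $y^{ij}_j\le x_j$. Then*
$$x=\bigvee_i\bigwedge_jy^{ij}.$$
*Consequently, every $K\subseteq[U]^n$ closed under $\wedge$ and $\vee$ is the solution set of the system $g_{ij}(t)=\min\{y_j:y\in K,\ y_i\ge t\}$, where $\min\emptyset=U$.*

*Proof.* The vector $\bigwedge_jy^{ij}$ is at most $x$, and its $i$th component is at least $x_i$. This gives the identity. Every member of $K$ satisfies the stated system. For a solution $x$ of that system, the required vectors $y^{ij}$ exist in $K$, so $x\in K$. □

Feasibility is handled by the propagation method of [12, §3.1], run upward.

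PROCEDURE 2.1 [12]. *Given a box with at most $W$ values per coordinate, one can find the least solution in the box, or learn that there is none, with $O(n^3W)$ evaluations of the functions $g_{ij}$ while maintaining a single vector.*

Intersect the box with $[U]^n$ and start at its lowest corner. While some $x_j<g_{ij}(x_i)$, raise $x_j$ to $g_{ij}(x_i)$, and stop if the vector leaves the box. The vector stays below every solution in the box, and there are at most $nW$ increases.

**2.2. Recursion on cells.** Let $f$ be an integer-valued submodular function on $\mathcal L$, and let $M\ge2$ be a known bound on $|f|$. Fix a power of two $B\ge2$ and put $h=\lceil\log_BU\rceil$. A *cell of level $k$* is a box $C=o+[B^k]^n$ whose corner $o$ is a nonnegative vector with components divisible by $B^k$. The cell $[B^h]^n$ contains $\mathcal L$.

For $k\ge1$, the map $\kappa(x)=\lfloor(x-o)/B^{k-1}\rfloor$ assigns to each $x\in C$ the index in $[B]^n$ of its subcell of level $k-1$. Define

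$$K_C=\kappa(\mathcal L\cap C),\qquad f_C(z)=\min\{f(x):x\in\mathcal L\cap C,\ \kappa(x)=z\}\quad(z\in K_C).$$

LEMMA 2.2. *The set $K_C$ is closed under $\wedge$ and $\vee$, and $f_C$ is submodular.*

*Proof.* The map $\kappa$ acts on each component by a nondecreasing function, so it commutes with $\wedge$ and $\vee$. Let $x$ and $x'$ attain $f_C(z)$ and $f_C(z')$. Then $x\wedge x'$ and $x\vee x'$ lie in $\mathcal L\cap C$ and have indices $z\wedge z'$ and $z\vee z'$. Hence
$$f_C(z\wedge z')+f_C(z\vee z')\le f(x\wedge x')+f(x\vee x')\le f_C(z)+f_C(z').\qquad\square$$

Evaluating $f_C$ is expensive, while any computation polynomial in $B$ will be cheap. We therefore need the following procedure.

PROCEDURE 2.2. *Suppose we are given the tables of a monotone system on $[B]^n$ with nonempty solution set $K$, and an oracle for an integer-valued submodular function on $K$ of absolute value at most $M$. A minimizer can be found deterministically with $O(n^{11}B\log^2B\log M)$ oracle calls and additional time polynomial in $n$, $B$, and $\log M$.*

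The algorithm first tests whether $\mathcal L$ is empty. If it is not, the following steps are applied to $[B^h]^n$. For a cell $C$ of level $k$ that meets $\mathcal L$, they return a minimizer of $f$ on $\mathcal L\cap C$ and its value.

1. If $k=0$, evaluate $f$ at the only point of $C$ and return.
2. For each $i$ and each $t\in[B]$, use Procedure 2.1 to find the least $x\in\mathcal L\cap C$ with $\kappa(x)_i\ge t$. For all $j$ put $g^C_{ij}(t)=\kappa(x)_j$, or $g^C_{ij}(t)=B$ if no such $x$ exists.
3. Apply Procedure 2.2 to the system $g^C$ and the function $f_C$. Answer each oracle call by a recursive call on the corresponding subcell.
4. Make one more recursive call on the minimizing subcell and return its result.

By Lemmas 2.1 and 2.2, the system $g^C$ has solution set $K_C$. Every recursive call is therefore made on a cell that meets $\mathcal L$, and correctness follows by induction on $k$.

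THEOREM 2.3. *Fix $0<\varepsilon\le1$. An integer-valued submodular function with $|f|\le M$ can be minimized over a monotone system on $[U]^n$, deterministically, in time $U^{1+\varepsilon}N^{O(1/\varepsilon)}$ and space $N^{O(1/\varepsilon)}$. Here $N=n+\log U+\log M$, and $f$ and the $g_{ij}$ are given by oracles. The same bounds hold for problem (1), with $N$ its input length.*

*Proof.* A call makes at most $cn^{11}B\log^2B\log M$ recursive calls, for an absolute constant $c$. Choose $B=N^{O(1/\varepsilon)}$ so large that this number is at most $Q=B^{1+\varepsilon}$.

There are at most $Q^{h-k}$ calls of level $k$. Apart from recursion, each takes time $B^k(NB)^{O(1)}$. Since $B\le Q$ and $B^h<BU$, the time spent on one level is at most
$$Q^h(NB)^{O(1)}\le(BU)^{1+\varepsilon}(NB)^{O(1)}.$$
There are $h+1=O(N)$ levels, which gives the time bound.

At most one call per level is active. It stores its cell, the tables $g^C$, a constant number of vectors, and the state of Procedure 2.2. These occupy $(NB)^{O(1)}$ bits.

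For (1), both oracles run in polynomial time, and we may take $M=2+U\sum_i|w_i|$. □

REMARK 2.1. In the oracle setting, $\Omega(U)$ evaluations are necessary even for $n=1$. We do not know whether time $U^{1+o(1)}N^{O(1)}$ is attainable in space bounded by one fixed polynomial.

## 3. Minimizing with few evaluations.

This section constructs Procedure 2.2. Throughout, $f$ denotes the function passed to that procedure, and "polynomial" permits a polynomial dependence on $B$. The plan is to add monotone constraints that retain all minimizers and halve the interval in which the values of $f$ are known to lie. The tools in §§3.1 and 3.2 are stated for a system on $[B]^d$ with solution set $K$. They will be used with $d\le n+1$.

**3.1. Lower bounds from a chain.** Assume $K\ne\emptyset$. We use a version of the graph of [12]. There is a vertex $(i,t)$ for each statement "$x_i\ge t$", $0\le t\le B$. All vertices $(i,0)$ are identified with one vertex $\top$, and all $(i,B)$ with one vertex $\bot$. For $t\in[B]$ there are arcs
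$$(i,t+1)\to(i,t)\qquad\text{and}\qquad(i,t)\to(j,g_{ij}(t)).$$
A vertex set is *closed* if it contains $\top$, omits $\bot$, and has no outgoing arc. The closed sets are exactly the sets $\{(i,t):t\le x_i\}$ with $x\in K$. Intersection and union correspond to $\wedge$ and $\vee$, and we identify solutions with closed sets.

For $i\ne j$ let $A_{ij}=\{(u,v)\in[B]^2:v\ge g_{ij}(u)\}$, and let $A_{ii}=\{(u,u):u\ge g_{ii}(u)\}$. Let $\Pi$ be the usual pairwise relaxation of the system. A point $\pi\in\Pi$ consists of a probability distribution $\pi_{ij}$ on each $A_{ij}$, such that for some distributions $\mu_1,\dots,\mu_d$ on $[B]$, every $\pi_{ij}$ has marginals $\mu_i$ and $\mu_j$. The polytope $\Pi$ has a description of polynomial size. Each $x\in K$ gives a point $\pi^x\in\Pi$ consisting of point masses.

LEMMA 3.1. *Let $f\le H$ on $K$, and let a rational $\pi\in\Pi$ be given. With at most $dB$ evaluations and in polynomial time, one can find the distribution of a random solution $X$, and functions $s_{ij}:A_{ij}\to\mathbb R_{\ge0}$, such that:*

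(a) *$X_i$ has distribution $\mu_i$, and $f$ has been evaluated at every possible value of $X$;*

(b) *$\sum_{i,j}s_{ij}(x_i,x_j)\ge H-f(x)$ for all $x\in K$;*

(c) *$\sum_{i,j}\mathbf E_{\pi_{ij}}s_{ij}=H-\mathbf Ef(X)$.*

*Proof.* Put $\rho(i,t)=\sum_{u\ge t}\mu_i(u)$. Since $\pi_{ij}$ is supported on $A_{ij}$, the function $\rho$ does not decrease along any arc. Hence $\{p:\rho(p)\ge\omega\}$ is closed for $0<\omega\le1$. Let $X$ be this solution for uniformly random $\omega$. Then $\Pr(X_i\ge t)=\rho(i,t)$.

Extend these nested sets to a maximal chain $S_0\subset\dots\subset S_r$ of closed sets. Then $S_0$ is the least closed set, $S_r$ is the greatest, and each $S_k\setminus S_{k-1}$ is a strongly connected component. Evaluate $f$ on the chain, which has at most $dB$ members. This proves (a).

Next we apply the greedy construction of Edmonds [9]; see also [19]. Choose $p_k\in S_k\setminus S_{k-1}$, and for a vector $\chi$ indexed by the vertices put
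$$\ell(\chi)=f(S_0)+\sum_{k=1}^r\big(f(S_k)-f(S_{k-1})\big)\chi_{p_k}.$$
On the indicator vectors of the chain, $\ell=f$. Let $S$ be any closed set. If $p_k\notin S$, then $S\cap S_k=S\cap S_{k-1}$. If $p_k\in S$, submodularity applied to $S\cap S_k$ and $S_{k-1}$ gives
$$f(S\cap S_k)-f(S\cap S_{k-1})\ge f(S_k)-f(S_{k-1}).$$
Summing over $k$ shows that $\ell\le f$ on all closed sets.

Consider the polytope given by $\chi_\top=1$, $\chi_\bot=0$, and $\chi_p\le\chi_q$ for all arcs $p\to q$. Each of its points is an average of indicator vectors of closed sets, by the threshold construction above. So $H-\ell\ge0$ on this polytope. By linear programming duality, we can compute nonnegative numbers $c_0$ and $c_{pq}$ such that
$$H-\ell(\chi)=c_0+\sum_{p\to q}c_{pq}(\chi_q-\chi_p)$$
whenever $\chi_\top=1$ and $\chi_\bot=0$.

Substitute the indicator of $x_i\ge t$ for $\chi_{(i,t)}$. Let $s_{ij}$ collect the terms of the arcs defined by $g_{ij}$. Add the terms of the arcs $(i,t+1)\to(i,t)$ to $s_{ii}$, and add $c_0$ to $s_{11}$. Every term of $s_{ij}$ is nonnegative on $A_{ij}$, and (b) follows from $\ell\le f$.

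Finally, $s_{ij}(u,v)$ is a function of $u$ plus a function of $v$. Its expectation thus depends only on the marginals, and equals $\mathbf Es_{ij}(X_i,X_j)$. Since $\ell(X)=f(X)$, we obtain (c). □

**3.2. Sieving the values of one variable.** We now test, for all values of $x_d$ at once, whether they occur in a solution of small cost. The functions $s_{ij}$ may be much larger than the variation of $f$. Since they are nonnegative, however, each can be truncated without losing property (b). This keeps the number of rounds logarithmic in $B$.

LEMMA 3.2. *Suppose that $\lambda\le f\le\lambda+R$ on $K$, where $R>0$. Let $0<\gamma\le1$, $\delta=\gamma R$, and $\tau+\delta\le\lambda+2R$. With $O(d^5\gamma^{-2}B\log B)$ evaluations one can find $Y\subseteq[B]$ such that:*

(a) *if $x\in K$ and $f(x)\le\tau$, then $x_d\in Y$;*

(b) *for each $t\in Y$, some $y\in K$ has $y_d=t$ and $f(y)\le\tau+\delta$.*

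*The additional time is polynomial in $d$, $B$, $1/\gamma$, $\log M$, and the lengths of the rational parameters.*

*Proof.* If $K$ is empty, return $Y=\emptyset$. Otherwise put $H=\lambda+R$ and
$$\eta=\frac{\gamma}{4d^2},\qquad\zeta=\frac{\gamma^2}{128d^2},\qquad T=\lceil64d^4\gamma^{-2}\log B\rceil.$$
Let $\mathrm{Ent}(\pi)$ be the sum of the entropies of the $\pi_{ij}$, with natural logarithms. It lies between $0$ and $2d^2\ln B$. Start with $Y=\emptyset$ and perform the following for $r=1,\dots,T$.

1. Find $\pi_r\in\Pi$ that maximizes $F_r(\pi)=\mathrm{Ent}(\pi)+\eta\sum_{k<r}G_k(\pi)$ to within $\zeta$.
2. Apply Lemma 3.1 to $\pi_r$. For each evaluated $y$ with $f(y)\le\tau+\delta$, add $y_d$ to $Y$.
3. With the updated $Y$, define the linear function
$$G_r(\pi)=\frac1{2R}\sum_{i,j}\mathbf E_{\pi_{ij}}\min(s_{ij},R)-\sum_{t\in Y}\pi_{dd}(t,t).$$

Property (b) and the number of evaluations are immediate. Step 1 is a linear program once each term $-z\ln z$ is replaced by a concave piecewise linear function with error at most $\zeta/(2d^2B^2)$. Polynomially many rational pieces suffice. The multipliers in Lemma 3.1 solve a linear program whose data are the graph, $H$, and values of $f$, so their lengths do not grow from round to round.

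Suppose that (a) fails for some $x$. Then $x_d\notin Y$ in every round. Lemma 3.1(b) and $H-f(x)\le R$ give
$$2R\,G_r(\pi^x)\ge\min\Big(\sum_{i,j}s_{ij}(x_i,x_j),\,R\Big)\ge H-f(x)\ge H-\tau.$$
On the other hand, parts (a) and (c) of that lemma give
$$2R\,G_r(\pi_r)\le\mathbf E\big[H-f(X)-2R\cdot\mathbf 1(X_d\in Y)\big]\le H-\tau-\delta.$$
For the last inequality, note that either $f(X)>\tau+\delta$, or $X_d\in Y$ and $f(X)+2R\ge\lambda+2R\ge\tau+\delta$. Thus in every round
$$G_r(\pi^x)-G_r(\pi_r)\ge\gamma/2.\tag{2}$$

We contradict (2) by the standard analysis of entropy regularization [20]. Put $\|\pi\|^2=\sum_{i,j}\|\pi_{ij}\|_1^2$. The coefficients of $G_r$ lie in $[-1,1]$, so $|G_r(\pi)-G_r(\pi')|\le d\|\pi-\pi'\|$. Let $\Phi_r$ be the maximum of $F_r$ on $\Pi$, attained at $\pi_r^*$. Entropy is $1$-strongly concave in the $\ell_1$ norm, by Pinsker's inequality. Therefore
$$F_r(\pi)\le\Phi_r-\tfrac12\|\pi-\pi_r^*\|^2\qquad(\pi\in\Pi).$$
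In particular $\|\pi_r-\pi_r^*\|\le\sqrt{2\zeta}$. Since $F_{r+1}=F_r+\eta G_r$, we get
$$\Phi_{r+1}\le\Phi_r+\eta G_r(\pi_r^*)+\tfrac12\eta^2d^2\le\Phi_r+\eta G_r(\pi_r)+\eta d\sqrt{2\zeta}+\tfrac12\eta^2d^2.$$
Also $\Phi_1\le2d^2\ln B$ and $\Phi_{T+1}\ge\eta\sum_rG_r(\pi^x)$. Summing over $r$ and using (2),
$$\frac\gamma2\le\frac{2d^2\ln B}{\eta T}+d\sqrt{2\zeta}+\frac{\eta d^2}2\le\frac{3\gamma}8,$$
a contradiction. □

**3.3. Halving the interval of values.** The procedure works in phases and maintains the following condition, initially with $\lambda=-M$ and $R=2M$.

INVARIANT 3.1. *The current solution set $K$ is contained in the original one, contains all its minimizers, and satisfies $\lambda\le f\le\lambda+R$.*

Let $f^*$ be the minimum value. In a phase we use $\gamma=1/(6n^2)$ and $\delta=\gamma R$.

First apply Lemma 3.2 with the thresholds $\lambda,\lambda+\delta,\dots,\lambda+R$. Let $\tau_0$ be the first threshold for which $Y\ne\emptyset$. It exists, and $\tau_0-\delta\le f^*\le\tau_0+\delta$. Put
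$$\lambda'=\tau_0-\delta,\qquad\tau=\tau_0+\delta.$$
Call $y\in K$ *good* if $f(y)\le\tau+\delta=\lambda'+3\delta$. Since $\tau+\delta\le\lambda+2R$, the threshold $\tau$ is admissible in Lemma 3.2.

LEMMA 3.3. *For any pair $(i,j)$, $1+\log B$ applications of Lemma 3.2 yield a nondecreasing function $g'_{ij}:[B]\to\{0,\dots,B\}$ such that, for all $t$:*

(a) *every $x\in K$ with $f(x)\le\tau$ and $x_i\ge t$ has $x_j\ge g'_{ij}(t)$;*

(b) *if $g'_{ij}(t)<B$, some good $y$ has $y_i\ge t$ and $y_j\le g'_{ij}(t)$.*

*Proof.* We run a binary search for all $t$ together. It maintains a power of two $w$ and a nondecreasing function $e$ on $[B]$ whose values are multiples of $w$. Property (a) holds with $e$ in place of $g'_{ij}$, and for each $t$,
$$e(t)+w>B,\quad\text{or some good }y\text{ has }y_i\ge t\text{ and }y_j<e(t)+w.\tag{3}$$
Initially $w=2B$ and $e=0$.

While $w>1$, temporarily add a variable $\sigma\in[B]$ and the constraints
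$$x_i\ge\sigma,\qquad x_j<e(\sigma)+w/2.$$
The second says that $\sigma\ge\min\{t:e(t)+w/2>x_j\}$, with $\min\emptyset=B$, so the enlarged system is monotone. The function $f$, ignoring $\sigma$, remains submodular. Apply Lemma 3.2 to the variable $\sigma$ with threshold $\tau$. *Accept* $t$ if some $t'\in Y$ has $t'\ge t$ and $e(t')=e(t)$. Increase $e(t)$ by $w/2$ for all $t$ that are not accepted, and halve $w$.

Within an interval on which $e$ was constant, the accepted values form an initial segment. Distinct values of $e$ differed by at least the old $w$. Hence $e$ remains nondecreasing.

If $t$ is accepted, (a) is unchanged, and the solution that Lemma 3.2(b) provides for $t'$ establishes the new (3). If $t$ is not accepted, (3) is unchanged. In that case $t\notin Y$, and Lemma 3.2(a) with $\sigma=t$ establishes the new (a).

When $w=1$, take $g'_{ij}=\min(e,B)$. □

The phase computes all $n^2$ functions $g'_{ij}$ and then adds the constraints $x_j\ge g'_{ij}(x_i)$. Since $f^*\le\tau$, all minimizers survive.

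Let $x$ be any surviving solution. By Lemma 3.3(b) and Lemma 2.1, $x=\bigvee_i\bigwedge_jy^{ij}$ for good solutions $y^{ij}$ of the old system. The function $f-\lambda'$ is submodular and nonnegative there. Its value at the meet or join of two solutions is therefore at most the sum of its values at the two. Consequently
$$0\le f(x)-\lambda'\le3\delta n^2=R/2,$$
and Invariant 3.1 holds with $\lambda'$ and $R/2$.

After $O(\log M)$ phases $R<1$. As $f$ is integer-valued, every remaining solution is then optimal, and Procedure 2.1 finds one. Each phase applies Lemma 3.2 $O(n^2\log B)$ times, with $O(n^9B\log B)$ evaluations each time. All thresholds have $O(\log n+\log M)$ bits. We have proved the following, and with it Theorem 2.3.

THEOREM 3.4. *Procedure 2.2 can be implemented with $O(n^{11}B\log^2B\log M)$ evaluations and additional time polynomial in $n$, $B$, and $\log M$.*

## 4. A lower bound for every fixed pair of unequal coefficients.

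In this section we store a truth assignment in the digits of one integer, and make a linear objective count the violated clauses. SETH is the hypothesis that no $\delta>0$ permits $k$-SAT on $\nu$ variables to be solved in time $O(2^{(1-\delta)\nu})$ for every fixed $k$.

**4.1. Counting violated clauses.** Fix coprime integers $p>q\ge1$. For now we allow bounds and three kinds of inequalities:
$$x-y\le c,\qquad px-qy\le c,\qquad qx-py\le c.\tag{4}$$
Put $D(t)=\lfloor qt/p\rfloor$ and $E(t)=\lceil pt/q\rceil$. Each of the relations $y=t+c$, $y=D(t+c)$, and $y=E(t)$ is expressed by two inequalities from (4). Moreover $D(s)\ge t$ if and only if $s\ge E(t)$, and the same holds for the iterates $D^k$ and $E^k$.

For $x\in[p^h]$ and $0\le k<h$ define
$$t_k=D^k(x),\qquad d_k=t_k\bmod p,\qquad z_k=E^k(t_k+1).$$
We call the $d_k$ the *digits* of $x$. Up to renaming, they are digits in the rational base $p/q$ [4]. The equivalence above gives
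$$E^k(t_k)\le x<z_k.\tag{5}$$

LEMMA 4.1. *The map $x\mapsto(d_0,\dots,d_{h-1})$ is a bijection from $[p^h]$ to $[p]^h$.*

*Proof.* If $x$ and $x'$ have the same digits, each of the first $h$ applications of $D$ multiplies their difference by exactly $q/p$. Thus $p^h$ divides $q^h(x-x')$, and $x=x'$. The two sets have the same size. □

A *literal* is a statement $d_k\in A$ with $A\subseteq[p]$. Its negation is again a literal. A *clause* is a nonempty disjunction of literals.

LEMMA 4.2. *Given a list of clauses on $h$ digits, one can construct in polynomial time a feasible program with inequalities (4) and range $O(p^h)$, whose optimum is the least number of clauses violated by an assignment of the digits.*

*Proof.* Introduce $x\in[p^h]$, and variables that are forced to equal $t_k$ and $E^j(t_k+1)$ for $0\le j\le k<h$. These include the $z_k$.

Let $P$ be a literal $d_k\in A$, and let $y$ be a variable confined to $\{x,x+1\}$. Introduce fresh variables $w_\alpha$ for $\alpha\in A$, $s_0,\dots,s_k$, and $v=v(P,y)$, subject to
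$$w_\alpha=D(t_k+p-\alpha),\qquad q(s_0+p-\alpha)\ge pw_\alpha+1\qquad(\alpha\in A),$$
$$s_0\ge t_k,\qquad qs_{j+1}\ge ps_j\quad(0\le j<k),\qquad v\ge s_k,\qquad v\ge y.$$
We have $pw_\alpha\le q(t_k+p-\alpha)$, with equality exactly when $d_k=\alpha$. So the least possible $s_0$ is $t_k+1$ if $P$ is true, and $t_k$ otherwise. The least possible $v$ is $\max(y,E^k(s_0))$. By (5),
$$\min v(P,y)=\begin{cases}z_k&\text{if }P\text{ is true},\\ y&\text{if }P\text{ is false}.\end{cases}\tag{6}$$

For a clause $P_1\vee\dots\vee P_r$, where $P_l$ concerns digit $k_l$, introduce fresh variables
$$x=y_0\le y_1\le\dots\le y_r=x+1.$$
Exactly one difference $y_l-y_{l-1}$ equals $1$, and its position may be chosen freely. Add to the objective
$$\sum_{l=1}^r\big(v(P_l,y_l)+v(\neg P_l,y_{l-1})-z_{k_l}-y_{l-1}\big).$$
For fixed $x$ and $y_0,\dots,y_r$, the variables $v$ can be minimized independently. By (6), the $l$th summand then equals $0$ if $P_l$ is true, and $y_l-y_{l-1}$ if it is false. The least contribution of the clause is therefore $0$ if the digits of $x$ satisfy it, and $1$ otherwise. By Lemma 4.1, every assignment of the digits occurs.

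It remains to bound the variables. Since $p\ge q+1$, we have $E(t)+q\le(p/q)(t+q)$. Also $t_k\le(q/p)^kx$. For $j\le k$ it follows that
$$E^j(t_k+1)\le(p/q)^k(t_k+1+q)\le(q+2)p^h.$$
All other values used above also lie between $0$ and $(q+2)p^h$, so we impose these bounds on every auxiliary variable. □

**4.2. Using one kind of inequality.** Large objective coefficients can force selected inequalities to be tight. This allows one kind of inequality to simulate all three.

THEOREM 4.3. *Fix positive integers $a\ne b$, and restrict (1) to feasible instances in which every inequality other than the bounds has the form $ax_i-bx_j\le c$. The restricted problem is NP-hard. Under SETH, it cannot be solved in time $U^{1-\varepsilon}N^{O(1)}$ for any $0<\varepsilon<1$.*

*Proof.* We may assume that $a$ and $b$ are coprime, since right-hand sides can be multiplied by their common divisor. Take $\{p,q\}=\{a,b\}$ in Lemma 4.2.

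Replace each variable $x$, with bounds $0\le x\le u$, by three nonnegative integer variables $x^{(0)},x^{(1)},x^{(2)}$. Give them the upper bounds $b^2u$, $abu$, and $a^2u$, and require
$$ax^{(0)}-bx^{(1)}\le0,\qquad ax^{(1)}-bx^{(2)}\le0.\tag{7}$$
By coprimality, both inequalities are tight exactly when the triple equals $(b^2x,abx,a^2x)$ for an integer $x$. For such triples the following replacements are equivalences.

| Original inequality | Replacement |
|---|---|
| $x-y\le c$ | $ax^{(0)}-by^{(1)}\le ab^2c$ |
| $ax-by\le c$ | $ax^{(1)}-by^{(1)}\le abc$ |
| $bx-ay\le c$ | $ax^{(0)}-by^{(2)}\le abc$ |

Write the objective in the variables $x^{(1)}$. Let $\Lambda$ be one more than its maximum minus its minimum over the box of bounds, and add $\Lambda$ times the sum of all slacks in (7). The slacks are nonnegative integers, and some feasible solution makes them all zero. Every optimal solution therefore does so, and the new optimum is $ab$ times the old one. The range is still $O(p^h)$, and the size is polynomial.

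Now take a $k$-CNF formula on $\nu$ variables. Choose a constant $\theta$ such that $\beta=\lfloor\theta\log p\rfloor\ge1/\varepsilon$. Represent each group of $\beta$ Boolean variables by $\theta$ digits, through a fixed surjection $[p]^\theta\to\{0,1\}^\beta$. Then $h=\theta\lceil\nu/\beta\rceil$, and
$$p^h\le2^{(\beta+1)(\nu/\beta+1)}=O(2^{(1+\varepsilon)\nu}).$$
A Boolean clause depends on at most $k\theta$ digits. Replace it by at most $p^{k\theta}$ clauses on digits, each excluding one combination that falsifies it.

For fixed $k$, the resulting program has size polynomial in $\nu$, and its optimum is zero exactly when the formula is satisfiable. The case $k=3$ gives NP-hardness. An algorithm with time $U^{1-\varepsilon}N^{O(1)}$ would solve $k$-SAT in time $2^{(1-\varepsilon^2)\nu}\nu^{O(1)}$ for every fixed $k$, contradicting SETH. □

**4.3. The classification.** A *row type* is a nonempty vector of nonzero integers. For a set $\Gamma$ of row types, let $\mathrm{IP}(\Gamma)$ be the problem of minimizing a linear function of integer variables $0\le x_i\le u_i<U$, subject to inequalities $\sum_la_lx_{i_l}\le c$ with $(a_1,\dots,a_r)\in\Gamma$ and distinct indices $i_l$.

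THEOREM 4.4. *Every set $\Gamma$ falls into exactly one of the following cases.*

(i) *Every type has length one or is a multiple of $(1,-1)$. Then $\mathrm{IP}(\Gamma)$ is solvable in polynomial time.*

(ii) *No type has two entries of the same sign, and case (i) does not hold. Then $\mathrm{IP}(\Gamma)$ is NP-hard. For each fixed $0<\varepsilon<1$ it is solvable in time $U^{1+\varepsilon}N^{O(1/\varepsilon)}$ and polynomial space, and under SETH it is not solvable in time $U^{1-\varepsilon}N^{O(1)}$.*

(iii) *Some type has two entries of the same sign. Then $\mathrm{IP}(\Gamma)$ is NP-hard already for $U=2$.*

*Proof.* Cases (i) and (iii) are classical. In case (i), divide each row by the common magnitude of its coefficients and round the right-hand side down. The resulting matrix is totally unimodular.

In case (iii), let $\alpha$ and $\beta$ be the two entries, and fill the other positions with variables fixed at zero. If both are positive, $\alpha x+\beta y\le\alpha+\beta-1$ on binary variables is the edge constraint for independent set. If both are negative, $\alpha x+\beta y\le-1$ is the edge constraint for vertex cover.

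Case (ii) follows from Theorems 2.3 and 4.3. □

## 5. Mixed integer programs.

We close with an application in which a linear objective gives rise to a nonlinear submodular one. Consider a monotone linear program with integer data and bounded variables, in which only the first $n$ variables must be integral. Suppose that these lie in $[U]$. The continuous variables may have much larger ranges.

Let $P$ be the polytope of the linear relaxation. It is closed under $\wedge$ and $\vee$. Let $\mathcal L$ be the set of $x\in[U]^n$ that extend to a point of $P$, and for $i,j\le n$ put
$$g_{ij}(t)=\big\lceil\min\{z_j:z\in P,\ z_i\ge t\}\big\rceil,$$
with $\min\emptyset=U$. Every member of $\mathcal L$ satisfies this monotone system. Conversely, a solution $x$ gives points $z^{ij}\in P$ with $z^{ij}_i\ge x_i$ and $z^{ij}_j\le x_j$. By Lemma 2.1, the point $\bigvee_i\bigwedge_jz^{ij}$ of $P$ extends $x$. So the system has solution set $\mathcal L$.

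Let $F(x)$ be the least cost of an extension of $x\in\mathcal L$. Taking the meet and join of two optimal extensions shows that $F$ is submodular. By Cramer's rule, we can compute an integer $\Delta$ of polynomial length that bounds the denominators of all values of $F$. Distinct values then differ by at least $\Delta^{-2}$. Define
$$f(x)=\big\lfloor\Delta^2(n^2U^2+2)F(x)\big\rfloor-\Big(\sum_ix_i\Big)^2.$$
The rounding and the quadratic term change a difference of two values by less than $n^2U^2+2$. Hence every minimizer of $f$ minimizes $F$.

The function $f$ is also submodular. For comparable $x$ and $y$ there is nothing to prove. For incomparable $x$ and $y$, the quadratic term contributes
$$2\Big(\sum_i\max(x_i-y_i,0)\Big)\Big(\sum_i\max(y_i-x_i,0)\Big)\ge2$$
to $f(x)+f(y)-f(x\wedge y)-f(x\vee y)$, while rounding loses less than $2$.

The values of $f$ have polynomial length, and both $f$ and the $g_{ij}$ can be evaluated in polynomial time by linear programming. Theorem 2.3, followed by one linear program for the continuous variables, gives our last result.

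THEOREM 5.1. *Fix $0<\varepsilon\le1$. A bounded mixed integer linear program on monotone inequalities, with input length $N$ and integer variables in $[U]$, can be solved exactly in time $U^{1+\varepsilon}N^{O(1/\varepsilon)}$ and space $N^{O(1/\varepsilon)}$.*
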